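# Approximability of Stochastic Lot-sizing with Supplier Selection and Lead Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The deterministic lot-sizing problem with supplier selection has a fully polynomial time approximation scheme. We study the single-item problem in which suppliers have lead times, and demands and costs follow an explicitly given scenario tree. We first show that with three uncapacitated suppliers of lead times 0, 2 and 6, no polynomial algorithm has a constant approximation ratio unless $\mathrm{NP}\subseteq \mathrm{DTIME}(k^{O(\log\log k)})$. Under the exponential time hypothesis, for lead times bounded by any constant $L\ge 6$, the best ratio attainable in quasi-polynomial time is $\sigma^{1/(\log\log\sigma)^{1+o(1)}}$, where $\sigma$ is the input size. In contrast, we give a quasi-polynomial time approximation scheme for any number of capacitated suppliers whose lead times are bounded and take only two values, provided that production itself has no cost or capacity.

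## 1 Introduction

Deterministic single-item lot-sizing is well understood. The uncapacitated problem is solved by the dynamic program of Wagner and Whitin (1958). The capacitated problem is NP-hard, Florian *et al.* (1980), but it has a fully polynomial time approximation scheme (FPTAS), Van Hoesel and Wagelmans (2001). Klabjan (2008) carried the FPTAS over to a model in which each lot is bought from capacitated suppliers with fixed and variable costs. These suppliers differ only in price and capacity. A difference in speed would change nothing, since with known demand an order can be indexed by its arrival period. Under uncertainty, however, speed is a principal reason for keeping several suppliers.

We ask how much of this approximability survives when both lead times and uncertainty are present. Let $V$ be the node set of a scenario tree, let $\pi_v>0$ be the probability of node $v$, and let $a^k(v)$ be its $k$th ancestor, with $a=a^1$. Supplier $j\in N=\{1,\dots,n\}$ has an integer lead time $L_j\ge0$, and $L=\max_jL_j$. The stochastic lot-sizing problem with supplier selection (SLSSS) is

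$$Z^*=\min\ \sum_{v\in V}\pi_v\Big(h_vs_v+p_vx_v+fp_vy_v+\sum_{j\in N}(c_{jv}w_{jv}+fs_{jv}z_{jv})\Big)$$

$$\begin{aligned}
s_{a(v)}+x_v&=d_v+s_v && v\in V\\
x_v&\le C_vy_v && v\in V\\
x_v&=\sum_{j\in N}w_{j,a^{L_j}(v)} && v\in V\\
w_{jv}&\le K_{jv}z_{jv} && v\in V,\ j\in N\\
x,w,s&\ge0,\quad y,z\text{ binary.}
\end{aligned}$$

Variables indexed by a nonexistent ancestor are zero. At node $v$ we order $w_{jv}$ from supplier $j$, process the $x_v$ units that arrive, meet the demand $d_v$, and keep the stock $s_v$. Costs are nonnegative rationals, demands are nonnegative integers, and capacities are nonnegative integers or infinite. If the tree is a path and $L=0$, we recover the model of Klabjan (2008). We call an instance *pure sourcing* if $C_v=\infty$ and $p_v=fp_v=0$ for every $v$. The binary input size is denoted by $\sigma$, and quasi-polynomial time means time $2^{\log^{O(1)}\sigma}$. All logarithms are binary.

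The answer depends on the number of distinct lead times. We first show that pure sourcing with three uncapacitated suppliers of lead times 0, 2 and 6 has no polynomial constant-ratio algorithm, unless $\mathrm{NP}\subseteq \mathrm{DTIME}(k^{O(\log\log k)})$. Under the exponential time hypothesis (ETH), even quasi-polynomial time does not give a ratio of $\sigma^{o(1/(\log\log\sigma\,\log\log\log\sigma))}$. This is nearly tight. For constant $L$, we obtain ratio $\sigma^{O(1/\log\log\sigma)}$ for all of SLSSS in quasi-polynomial time, and ratio $O(\sigma^\epsilon)$ in polynomial time for every fixed $\epsilon>0$. Finally, for pure sourcing with constant $L$ and at most two distinct lead times, we obtain ratio $1+\epsilon$ in quasi-polynomial time. The reason for the contrast is that three suppliers can add two numbers stored in the order pipeline, while two suppliers can only compare them.

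Our hard instances use scenario-dependent fixed and holding costs and exponentially large numbers. We do not know whether the lower bound holds under $\mathrm P\ne\mathrm{NP}$ alone, or whether the scheme for two lead times can be made polynomial.

With one uncapacitated supplier, lot-sizing on a scenario tree is polynomially solvable, Guan and Miller (2008). This extends to random lead times when orders do not cross, Huang and Küçükyavuz (2008). For several lead times, Fukuda (1964), Whittemore and Saunders (1977), and Feng *et al.* (2006) study when optimal policies have a simple form. Halman *et al.* (2014) give an FPTAS for monotone and for convex stochastic dynamic programs with a scalar state. Halman and Nannicini (2018) exclude an approximation scheme for two-dimensional states when the cost functions are given by oracles. Our lower bound needs no oracle, and it holds although the whole tree is part of the input. Bienstock and Muñoz (2014) approximate mixed integer programs of bounded treewidth, but they allow small constraint violations. Our solutions are exactly feasible. We know of no earlier approximation scheme or superconstant lower bound for SLSSS with several lead times.

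Several ideas are borrowed. Encoding truth values by residues goes back to Stockmeyer and Meyer (1973). Amplifying a gap by substituting a linear system into itself appears in Arora *et al.* (1997) and Amaldi and Kann (1998). Our integrality test resembles the folding step in the proof system of Bünz *et al.* (2020). The algorithms use the disjunctive formulation of Balas (1998) and a layering argument in the spirit of Baker (1994).

Section 2 proves the lower bound, and Section 3 presents the two algorithms.

## 2 Hardness of Approximation with Three Suppliers

We use the following result of Håstad (2001). Given a 3CNF formula, it is NP-hard to distinguish the case that it is satisfiable from the case that no assignment satisfies more than $9/10$ of its clauses. ETH, Impagliazzo and Paturi (2001), implies that 3SAT with $k$ variables cannot be decided in time $2^{o(k)}$.

**Theorem 1.** *Consider pure sourcing instances with three uncapacitated suppliers, lead times $0,2,6$, and zero variable sourcing costs.*

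(a) *No polynomial algorithm has a constant ratio, unless $\mathrm{NP}\subseteq\mathrm{DTIME}(k^{O(\log\log k)})$.*

(b) *For every $0<\epsilon<1$, no quasi-polynomial algorithm has ratio $2^{\log^{1-\epsilon}\sigma}$, unless NP has quasi-polynomial algorithms.*

(c) *Under ETH, for every $C\ge1$ there is $\kappa>0$ such that no algorithm with running time $2^{O(\log^C\sigma)}$ has ratio $\sigma^{\kappa/(\log\log\sigma\,\log\log\log\sigma)}$.*

We first create the gap in an auxiliary problem and then transfer it to SLSSS. In Sections 2.1–2.3 the letters $x,y,z,w$ denote variables of the auxiliary problem.

### 2.1 Register Systems

**Definition 1.** *A register system is a rooted tree in which each node $v$ has a real variable $\xi_v$ and is assigned one of four registers. Variable $\xi_u$ is visible at $v$ if $u$ is the last node with its register on the path from the root to $v$. A node may carry equations $\xi=0$ or $\xi=\xi'+\xi''$ in distinct variables that are visible at the node. Some variables are charged. A solution satisfies all equations and gives the root variable a nonzero value. Its cost is the number of nonzero charged variables.*

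We describe register systems by programs that use at most three names at a time. Each name refers to a visible variable, so one register is always available. There are four instructions.

- "Guess $y$" appends a node with a new variable $y$ in an available register.
- "$x\leftarrow x\pm y$" appends a node with a new variable $x'$ in an available register and the equation $x'=x+y$ or $x=x'+y$. The name $x$ then refers to $x'$.
- "Require $x=0$" adds this equation to the current node.
- "Call" attaches the tree of a procedure to the current node. The procedure starts with its arguments as its only names. The caller continues in another child, with its own names unchanged.

For an integer $j$, we write $x\leftarrow x-jy$ for $|j|$ consecutive updates. The cost of a call is the number of nonzero charged variables created in it.

The first argument of every procedure is the root variable $\lambda$. The equations are homogeneous, so in the analysis we scale solutions to $\lambda=1$. Our first procedure depends on a finite set $S$ of integers.

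> **Choose**$_S(\lambda,x)$. For each $j\in S$: guess $w$ and charge it, set $\lambda\leftarrow\lambda-w$ and $x\leftarrow x-jw$, and drop the name $w$. At the end require $\lambda=0$ and $x=0$.

The equations state that the guesses satisfy $\sum_jw_j=1$ and $\sum_jjw_j=x$. Thus the cost is at least 1, and it is at least 2 if $x\notin S$. If $x\in S$, cost 1 is attained with all $w_j\in\{0,1\}$.

### 2.2 Testing Integrality

Choose tests membership only in a short list. We next test a number with many digits, at the price of accepting some fractions. Fix $\ell\ge2$ and let $m=2\ell$. Let $\mathcal R$ be the ring of rationals whose denominators have no prime factor above $m$. Define

$$B_i=4(m+1)^2\,2^{2^i}\qquad i=0,\dots,\ell .$$

Procedure Integer$_0$ is Choose$_S$ with $S=\{-B_0,\dots,B_0\}$. For $i\ge1$, let $F=F_{r+1}$ be the largest Fibonacci number not exceeding $B_{i-1}/(m+1)$, where $F_0=0$ and $F_1=1$.

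> **Integer**$_i(\lambda,x)$. Guess $y$. Repeat $r$ times: set $x\leftarrow x-y$ and exchange the names $x$ and $y$. Then repeat $m$ times: call Integer$_{i-1}(\lambda,x)$ and set $x\leftarrow x+y$.

**Lemma 1.** *Procedure* Integer$_i$ *has $O(m^{i+4})$ nodes. Its cost is at least $m^i$, and it is at least $m^i+(m-1)^i$ if $x\notin\mathcal R$. If $x$ is an integer with $|x|\le B_i$, then cost $m^i$ is attained with all charged variables in $\{0,1\}$ and all guesses at most $12B_i$ in absolute value.*

*Proof.* Integer$_0$ has $O(B_0^2)=O(m^4)$ nodes. Integer$_i$ adds $O(2^i+m)$ nodes to $m$ copies of Integer$_{i-1}$, which gives the size bound.

The other statements hold for $i=0$, so let $i\ge1$. Denote by $x',y'$ the values after the first loop. They are related to the initial values by the invertible transformation

$$x=F_{r+1}x'+F_ry',\qquad y=F_rx'+F_{r-1}y'. \tag{1}$$

The $m$ calls receive the numbers $x'+ty'$ for $t=0,\dots,m-1$. Each call costs at least $m^{i-1}$.

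Suppose that two of these numbers are in $\mathcal R$. Their difference is $(t-t')y'$, and $t-t'$ is invertible in $\mathcal R$. Hence $y'$ and $x'$ are in $\mathcal R$, and by (1) so is $x$. Therefore, if $x\notin\mathcal R$, at least $m-1$ calls cost an additional $(m-1)^{i-1}$ each. This proves both lower bounds.

Let now $x$ be an integer with $|x|\le B_i$. Since $F\ge B_{i-1}/(2m+2)$, we have $F^2\ge B_i$. Consecutive Fibonacci numbers are coprime, so there is an integer $0\le y'<F$ with $F_ry'\equiv x\pmod F$. The integer $x'=(x-F_ry')/F$ satisfies $|x'|\le2F$. We guess $y$ according to (1), and obtain $|y|\le3F^2\le12B_i$. Every call receives an integer of absolute value at most $(m+1)F\le B_{i-1}$, and induction applies. □

Since $m=2\ell$, we have $(m-1)^\ell\ge m^\ell/2$. A number outside $\mathcal R$ thus raises the cost of Integer$_\ell$ by at least one half.

### 2.3 Creating and Amplifying a Gap

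We call a solution *$R$-regular* if its root variable is 1, its charged variables are in $\{0,1\}$, and all its variables lie in $[-R,R]$.

**Proposition 1.** *Given a 3CNF formula with $k$ clauses and an integer $q\ge1$, we can construct a register system $\mathcal P_q$ and positive integers $A,R$ in time $2^{O(q\log k\log\log k)}$ such that the following hold. If the formula is satisfiable, then $\mathcal P_q$ has an $R$-regular solution of cost $A^q$. If no assignment satisfies more than $9/10$ of the clauses, then every solution costs at least $(41A/40)^q$.*

*Proof.* We may assume that $k$ is large. Let $\ell=\lceil2\log k\rceil$. Assign to the at most $3k$ Boolean variables the smallest primes above $m$, one to each. These primes are $O(k\log k)$, so their product is at most $2^{k^2}\le B_\ell$.

For a clause $c$, let $M_c$ be the product of the primes of its variables. Let $S_c$ be the set of integers in $[0,M_c)$ whose residues modulo these primes are 0 or 1 and, read as truth values, satisfy $c$. The system $\mathcal P_1$ has root variable $\lambda$. It guesses $x$ and then calls the following procedure for every clause.

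> **Clause**$_c(\lambda,x)$. Guess $z$ and call Integer$_\ell(\lambda,z)$. Set $x\leftarrow x-M_cz$. Call Choose$_{S_c}(\lambda,x)$ a total of $m^\ell$ times.

The number of nodes is $|\mathcal P_1|=k^{O(1)}m^\ell=2^{O(\log k\log\log k)}$. Let $A=2km^\ell$ and $R=12B_\ell2^{|\mathcal P_1|}$.

Suppose that the formula is satisfiable. By the Chinese remainder theorem, there is an integer $0\le x\le B_\ell$ whose residues are the truth values of a satisfying assignment. We guess $z=\lfloor x/M_c\rfloor$ for clause $c$. By Lemma 1, each clause then costs $2m^\ell$. All guesses are at most $12B_\ell$ in absolute value, and each update at most doubles the largest absolute value. The solution is therefore $R$-regular.

Consider now an arbitrary solution. The chosen primes exceed $m$, so reduction modulo each of them is a ring homomorphism on $\mathcal R$. If $x\in\mathcal R$, let a Boolean variable be true exactly when $x\equiv1$ modulo its prime. Otherwise fix any assignment.

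If a clause has $z\in\mathcal R$ and $x-M_cz\in S_c$, then $x\in\mathcal R$ and the assignment satisfies the clause. Hence, for every unsatisfied clause, either $z\notin\mathcal R$ or $x-M_cz\notin S_c$. Such a clause costs at least $2m^\ell+m^\ell/2$, and every clause costs at least $2m^\ell$. With $k/10$ unsatisfied clauses the total is at least $41A/40$. This settles the case $q=1$.

To obtain $\mathcal P_{q+1}$, attach a copy of $\mathcal P_1$ at every charged node of $\mathcal P_q$ and remove the charge of that node. The root of the copy is identified with the node, and the registers of the copy are permuted accordingly. Then $|\mathcal P_{q+1}|\le|\mathcal P_q||\mathcal P_1|$.

In the satisfiable case, we fill a copy with the regular solution if its root variable is 1, and with zeros if it is 0. In the other case, every copy with a nonzero root variable costs at least $41A/40$. Both statements follow by induction. □

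### 2.4 The Reduction to Lot-sizing

**Proposition 2.** *Given a register system $\mathcal P$ and positive integers $R,\Omega$, we can construct in polynomial time an instance as in Theorem 1 with the following properties. If $\mathcal P$ has an $R$-regular solution of cost $A$, then $Z^*\le A$. If $Z^*<\Omega$, then $\mathcal P$ has a solution of cost at most $Z^*$.*

*Proof.* We first restate $\mathcal P$ so that each condition involves only nearby nodes. We then enforce each condition by additional scenarios.

*The main nodes.* Replace each node $v$ of $\mathcal P$ by a path $v^1,\dots,v^4$ of *main nodes*, where $v^1$ is a child of $a(v)^4$. Each main node $u$ has a number $Z_u$, and $Z_{v^r}$ represents the content of register $r$ at $v$. If $v$ is not the root and $r$ is not its register, we require $Z_{v^r}=Z_{a(v)^r}$.

For each equation $\xi=\xi'+\xi''$ at $v$, we add one more main node $u$ as a child of $v^4$. We require that $Z_u$ equals the number representing $\xi$, and also the sum of the numbers representing $\xi'$ and $\xi''$. Equations $\xi=0$, the normalization $\lambda=1$, and the charges are imposed on the representing numbers directly.

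Writing $Z^i=Z_{a^i(u)}$, every condition at a main node $u$ has one of the following forms.

- (i) $Z^0=0$, or $Z^0=1$.
- (ii) One unit is paid if $Z^0\ne0$.
- (iii) $Z^0=Z^i$, where $1\le i\le4$.
- (iv) $Z^0=Z^i+Z^j$, where $1\le j<i\le4$.

*The scenarios.* We call the suppliers with lead times 0, 2, 6 fast, medium and slow. At each node a supplier is *free*, *charged* or *closed*. It is closed unless stated otherwise. The slow supplier is free at all main nodes. For each condition at $u$, we attach a new path $u_1,\dots,u_6$ below $u$ and mark *test nodes* as follows.

- For (i), $u_6$ is a test node.
- For (ii), $u_6$ is a test node, and the fast supplier is charged there.
- For (iii), $u_{6-i}$ and $u_6$ are test nodes, and the fast supplier is free at $u_{6-i}$.
- For (iv), we do the same as for (iii), and the medium supplier is free at $u_{5-i}$. In addition, we attach a second path $u'_{6-i},\dots,u'_{6-j}$ below $u_{5-i}$. Its last node is a test node.

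Let $H=3R$. We define a target stock $\bar s_v$. It is 1 at the test node of the condition $Z^0=1$. It is 0 at all other test nodes and at nodes without a sixth ancestor, and it is $H$ elsewhere. If $g_v$ is the number of free orders that arrive at $v$, the demand is

$$d_v=\bar s_{a(v)}+Hg_v-\bar s_v .$$

Whenever $\bar s_v>0$, the node $a^6(v)$ exists and is a main node, so $g_v\ge1$. Thus $d_v\ge0$.

We extend all scenarios to the same length by nodes with zero demand, and make the scenarios equally likely. We set $\pi_vfs_{jv}$ to $0$, $1$ or $\Omega$ for a free, charged or closed supplier, respectively. We set $\pi_vh_v=3^{|V|}\Omega$ at test nodes and $h_v=0$ elsewhere.

*The meaning of the tests.* Consider a plan that uses no closed supplier. The *shortfall* of a free order is $H$ minus its quantity. Let $Z_u$ be the total shortfall of the slow orders on the path from the root to the main node $u$.

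Apart from the padding nodes, $s_v$ equals $\bar s_v$ minus the shortfalls of the free orders that have arrived, plus the charged order at $v$, if there is one. The slow orders that have arrived at $u_k$ or $u'_k$ have total shortfall $Z^{6-k}$.

Let $\alpha$ and $\beta$ be the shortfalls of the free fast and medium orders of a condition, and let $w$ be its charged order. The stock is zero at all test nodes of the condition exactly when

- in case (i), $Z^0$ has the required value;
- in case (ii), $Z^0=w$;
- in case (iii), $\alpha+Z^i=0$ and $\alpha+Z^0=0$;
- in case (iv), $\alpha+Z^i=0$, $\beta+Z^j=0$ and $\alpha+\beta+Z^0=0$.

In the last case we used that the medium order arrives at $u_{7-i}$ and at $u'_{7-i}$. This is after the test at $u_{6-i}$, and no later than the test at $u'_{6-j}$. Eliminating $\alpha$ and $\beta$ gives exactly conditions (iii) and (iv).

*The two properties.* An $R$-regular solution gives numbers $Z_u\in[-R,R]$, where unused registers hold zero. These determine the slow orders, and the equations above determine the remaining orders. Every free order is at least $H-2R$, and every charged order is 0 or 1.

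At nodes without a sixth ancestor nothing has arrived and the stock is zero. The stock is also zero at test nodes. At the remaining nodes, other than padding, it is at least $H-3R=0$, and it does not decrease along the padding. The plan is therefore feasible, and its cost is $A$.

Conversely, let $Z^*<\Omega$. An optimal plan uses no closed supplier. Fix its binary variables and take a basic optimal solution of the remaining linear program in $w$ and $s$. Each of the $|V|$ balance equations has at most five nonzero coefficients, all equal to $\pm1$. By Hadamard's inequality, every basis has determinant at most $5^{|V|/2}<3^{|V|}$ in absolute value.

A positive stock is thus at least $3^{-|V|}$, and at a test node it would cost at least $\Omega$. Hence all test nodes have zero stock, and the numbers $Z_u$ give a solution of $\mathcal P$. Each of its nonzero charged variables requires its own charged order. □

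**Example.** Consider (iv) with $i=2$ and $j=1$. The medium order is placed at $u_3$, before it is known whether $u_4$ or $u'_4$ follows. It has to cancel $Z^1$ at $u'_5$. In the other branch, the fast order has to cancel $Z^2$ at $u_4$. Both corrections are present at $u_6$, where together they have to cancel $Z^0$. □

*Proof of Theorem 1.* Apply Proposition 2 to $\mathcal P_q$ with $\Omega=(2A)^q$. We obtain $Z^*\le A^q$ for a satisfiable formula, and $Z^*\ge(41A/40)^q$ if at most $9/10$ of the clauses can be satisfied. The construction time and the input size are at most $\bar\sigma$, where $\log\bar\sigma=\Theta(q\log k\log\log k)$. Any algorithm with a ratio below $(41/40)^q$ distinguishes the two cases.

For (a), let $q$ be a sufficiently large constant. For (b), let $q=\lceil\log^{2/\epsilon}k\rceil$. Then $\bar\sigma$ is quasi-polynomial in $k$, and $\log^{1-\epsilon}\bar\sigma=O(q^{1-\epsilon^2})=o(q)$.

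For (c), note that Håstad's reduction is polynomial. ETH therefore gives $\theta>0$ such that the two cases cannot be distinguished in time $2^{O(k^\theta)}$. Let $q=\lceil k^{\theta/(2C)}\rceil$. Then $\log^C\bar\sigma=o(k^\theta)$ and

$$\frac{\log\bar\sigma}{\log\log\bar\sigma\,\log\log\log\bar\sigma}=O(q),$$

with a constant that depends on $C$. The statement follows for sufficiently small $\kappa$. □

## 3 Approximation Algorithms

Feasibility of SLSSS can be checked by linear programming, so we assume that the instance is feasible. Let $D_v$ be the total demand on the path from the root to $v$, and let $D_{\max}=\max_vD_v$. Reducing a larger order to $D_{\max}$ preserves feasibility and does not increase the cost. We may thus assume $K_{jv}\le D_{\max}$, so that all quantities are at most $U=n|V|D_{\max}$.

### 3.1 Steps and Clusters

Both algorithms work on a refinement of the scenario tree. We replace each node by a path consisting of one *ordering step* per supplier, a *production step*, and a *stock step*. We join these paths by binary trees of *idle steps*, and add an idle step at the top and below each leaf. The resulting tree has maximum degree three and $\nu=O(n|V|)$ steps.

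A *cluster* is a connected set of steps that is left by at most three edges, called its boundary edges. Single steps and the whole tree are clusters.

**Lemma 2.** *A cluster with at least two steps can be partitioned into at most seven clusters, each containing at most half of its steps.*

*Proof.* Remove a centroid. This leaves at most three components, each with at most half of the steps. Each component has one new boundary edge, so at most one of them has four boundary edges.

If there is such a component, weight each of its steps by the number of these four edges incident with it, and remove a weighted centroid. This leaves at most three components. Each has weight at most two and one new boundary edge. Together with the two removed steps, we have at most seven clusters. □

### 3.2 An Algorithm for Bounded Lead Times

**Theorem 2.** *Let $L$ be fixed. For every integer $g\ge1$, SLSSS can be approximated within ratio $2(6L+14)^{\lceil(\log\nu)/g\rceil}$ in time $\sigma^{O(7^g)}$.*

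A large constant $g$ gives ratio $O(\sigma^\epsilon)$ in polynomial time. Taking $g=\lceil\log\log\sigma\rceil$ gives ratio $\sigma^{O(1/\log\log\sigma)}$ in quasi-polynomial time. For $L\ge6$, this matches Theorem 1(c) up to the factor $\log\log\log\sigma$ in the exponent.

*Proof.* Each edge of the refined tree carries a state $(s,q_0,\dots,q_L)\in[0,U]^{L+2}$, where $s$ is the stock and $q_i$ is the quantity due in $i$ periods. The steps of node $v$ act as follows.

- The ordering step of supplier $j$ adds a quantity in $[0,K_{jv}]$ to $q_{L_j}$ and incurs the sourcing cost.
- The production step keeps the state, requires $q_0\le C_v$, and incurs the production cost.
- The stock step outputs $(s+q_0-d_v,q_1,\dots,q_L,0)$ and incurs the holding cost.
- An idle step copies its input. The top step outputs zero.

All costs are weighted by $\pi_v$. A *plan* on a cluster assigns states to all edges incident with its steps and satisfies the constraints of these steps. Its *trace* is its restriction to the boundary edges, and has dimension at most $3L+6$. Plans on the whole tree correspond to solutions of SLSSS.

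The cost of a step is a nonnegative nondecreasing function of a single linear form in the states. Hence a convex combination of plans is a plan, and its cost is at most the sum of their costs. Moreover, for a single step $I$, the traces of cost at most $b$ form an explicit polytope $Q_I(b)$.

We build a hierarchy of clusters. The children of a cluster are obtained by $g$ rounds of Lemma 2, in which single steps are left alone. There are at most $m=7^g$ children, and the height is at most $\eta=\lceil(\log\nu)/g\rceil$.

Let $I$ have children, and let $t=(t_J)$ be a vector of nonnegative integers indexed by them, with $\sum_Jt_J\le2m$. There are at most $\binom{3m}{m}\le8^m$ such vectors. Consider all assignments of states to the boundary edges of the children whose restriction to each child $J$ lies in $Q_J(t_Jb/m)$. Let $Q_I(b,t)$ be the set of their restrictions to the boundary of $I$. We define

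$$Q_I(b)=\operatorname{conv}\bigcup_tQ_I(b,t).$$

**Claim 1.** *The trace of every plan on $I$ of cost at most $b$ lies in $Q_I(b)$.*

Let the plan cost $c_J$ on child $J$. Take $t_J=\lceil mc_J/b\rceil$, or $t=0$ if $b=0$. Then $\sum_Jt_J\le2m$, and the claim follows by induction.

**Claim 2.** *If $I$ has height at most $i$, every point of $Q_I(b)$ is the trace of a plan of cost at most $(6L+14)^ib$.*

The claim holds for single steps. Otherwise, by Carathéodory's theorem, the point is a convex combination of at most $3L+7$ points from the sets $Q_I(b,t)$. By induction on the children, each of these is the trace of a plan of cost at most $2b(6L+14)^{i-1}$. We take the same convex combination of the plans, which proves the claim.

It remains to describe the computation. For each $t$, introduce a weight and a copy of the descriptions of the children, homogenized by this weight. This is the formulation of Balas (1998). All states are bounded, so a copy of weight zero contributes the zero vector. Unfolding the recursion gives a linear program of size $2^{O(m\eta)}\sigma^{O(1)}=\sigma^{O(m)}$.

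A feasible point of this program provides a convex combination for every copy of positive weight. The construction in Claim 2 can therefore be carried out in time polynomial in the size of the program.

We try $b=0$ and the powers of two between $2^{-\sigma^{O(1)}}$ and $2^{\sigma^{O(1)}}$. This range contains $Z^*$ if $Z^*>0$. By Claim 1, the smallest $b$ for which the program of the whole tree is feasible is at most $2Z^*$. Claim 2 yields the required plan. □

### 3.3 An Approximation Scheme for Two Lead Times

**Theorem 3.** *Consider pure sourcing instances in which the lead times take at most two values. For every $0<\epsilon\le1$, a solution of cost at most $(1+\epsilon)Z^*$ can be found in time $(\sigma/\epsilon)^{O((L+1)^7\log^2\sigma/\epsilon)}$.*

We first turn the problem into one of lengthening arcs so as to destroy all negative cycles. We then show that, at a small extra cost, distances can be rounded up to a short list of values. A dynamic program over these values completes the scheme.

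#### 3.3.1 A Shortest Path Formulation

Divide the suppliers into two classes according to their lead times $L'$ and $L''$. The second class may be empty. Create a vertex $o$ of potential zero, and one vertex for each ordering step. The potential of this vertex is the total quantity ordered from the class of its supplier, from the root up to and including the step. In the second class we take the negative of this total.

Every order is then a difference of two potentials. Let $X_v$ and $Y_v$ be the last vertices of the two classes at node $v$, or $o$ if there is no such vertex. Writing $\varphi$ for the potential, we have

$$s_v=\varphi(X_{a^{L'}(v)})-\varphi(Y_{a^{L''}(v)})-D_v .$$

Thus every ordering or stock step concerns a quantity $\varphi(v')-\varphi(u')-D$, where $D$ is an integer. This quantity lies between 0 and an integer bound $\bar U\le U$, and it has a nondecreasing cost $f$. For fixed $z$ these are difference constraints with integer data, so there is an integral optimal solution.

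For each such step with $u'\ne v'$, create an arc $(v',u')$ of length $-D$ and cost zero. Create also an arc $(u',v')$ with several *options*. For every

$$t\in\{0\}\cup\{\min\{\bar U,\lfloor(1+\epsilon)^i\rfloor\}:i\ge0\},$$

there is an option of length $D+t$ and cost $f(t)$. Steps with $u'=v'$ have zero stock in every feasible solution and need no arcs.

A *selection* $S$ picks one option per arc and has total cost $c(S)$. It is *feasible* if there is no negative cycle. A feasible selection yields potentials, and hence a solution of SLSSS of no larger cost. Conversely, rounding up the quantities of an integral optimal solution gives a feasible selection of cost at most $(1+\epsilon)Z^*$. It therefore suffices to approximate the cheapest feasible selection. We scale all costs to integers.

We use the hierarchy obtained by applying Lemma 2 once per level. Each cluster has at most seven children, and the height is $\eta\le\log\nu$. We identify a cluster $I$ with the arcs of its steps. Let $\partial I$ be the set of vertices incident with arcs both inside and outside $I$.

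Consider an edge of the refined tree that leaves a step of node $v$ or a following idle step. Only a few vertices can be used on both of its sides. They are $o$, the most recent vertex of each class, and the vertices $X_u,Y_u$ with $u\in\{v,a(v),\dots,a^L(v)\}$. Hence

$$|\partial I|\le\omega=3(2L+5).$$

A *pair* of $I$ is an ordered pair $(u,v)$ of distinct vertices of $\partial I$ such that $I$ contains a $u$–$v$ path. For a feasible selection $S$ on $I$, let $\operatorname{dist}^I_S(u,v)$ be the length of a shortest such path.

The *join* of several selections takes the longest option on each arc. Its cost is at most the sum of their costs. Joining a feasible selection with other selections preserves feasibility.

#### 3.3.2 Rounding the Distances

The *budgets* are 0 and the powers of two up to twice the largest cost of a selection. Let $J$ be a cluster with children, let $(u,v)$ be a pair of $J$, and let $b$ be a budget. The dynamic program computes integers $\Delta_J(u,v,b)$, at least whenever $J$ has a feasible selection of cost at most $b$. They have two properties.

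- (P1) Every feasible selection $S$ on $J$ with $c(S)\le b$ has $\operatorname{dist}^J_S(u,v)\le\Delta_J(u,v,b)$.
- (P2) Some feasible selection $S$ on $J$ with $c(S)\le2b$ has $\operatorname{dist}^J_S(u,v)=\Delta_J(u,v,b)$.

The *anchors* of $I$ are the lengths of all options in $I$ and all numbers $\Delta_J(u,v,b)$ with $J\subseteq I$ in the hierarchy. Let $\bar r$ be a polynomially bounded integer such that $2^{\bar r}$ exceeds twice the absolute length of every path under every selection. For a positive integer $G$, define

$$W_I=\{\alpha_1+\dots+\alpha_k-i2^r:\ \alpha_1,\dots,\alpha_k\text{ anchors of }I,\ 1\le k\le G,\ 0\le i\le2G,\ 0\le r\le\bar r\}.$$

The next lemma is the core of the scheme.

**Lemma 3.** *Let $I$ be a cluster with children, and suppose that* (P1) *and* (P2) *hold for all $J\subseteq I$. Let $S$ be a feasible selection on $I$, and let $(s,t)$ be a pair of $I$. We can lengthen arcs of $S$, at an additional cost of at most $28\omega^3\eta\,c(S)/G$, to obtain a selection $S'$ with*

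$$\operatorname{dist}^I_S(s,t)\le\zeta\le\operatorname{dist}^I_{S'}(s,t)\qquad\text{for some }\zeta\in W_I .$$

*Proof.* For each vertex $v$ reachable from $s$ in $I$, let $\phi(v)$ be its distance from $s$ under $S$. Let $b_J$ be the smallest budget that is at least the cost $c_J$ of $S$ on $J$. Then $b_J\le2c_J$.

Let $\zeta^*$ be the smallest sum of between 1 and $G$ anchors that is at least $\phi(t)$. It exists because $\Delta_I(s,t,b_I)\ge\phi(t)$. Put $\gamma=\zeta^*-\phi(t)$. If $\gamma\le2G$, then $\phi(t)\in W_I$ and we take $S'=S$.

Otherwise choose $r$ with $2^r\le\gamma/G<2^{r+1}$, and let $\zeta=\zeta^*-\lfloor\gamma/2^r\rfloor2^r$. Then $\zeta\in W_I$ and $\phi(t)\le\zeta\le\phi(t)+\gamma/G$. It remains to raise the distance by $\gamma/G$.

Call an ordered pair $(u,v)$ of reachable vertices a *hop* if some anchor $\alpha$ satisfies

$$0\le\alpha-(\phi(v)-\phi(u))<\gamma/G .$$

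The *level* of a vertex is the least number of hops needed to reach it from $s$, possibly infinite. The level of $t$ exceeds $G$. Indeed, the anchors of at most $G$ hops from $s$ to $t$ would sum to a number in $[\phi(t),\zeta^*)$.

For $j\in\{1,\dots,G\}$, call a cluster $J\subseteq I$ *$j$-marked* if it has a child $J'$ such that $\partial J'$ contains a vertex of level $j$. A cluster is $j$-marked for at most $7\omega$ values of $j$. Moreover, the costs $c_J$ of all clusters with children sum to at most $\eta c(S)$. Hence, for some $j$, the $j$-marked clusters have total cost at most $7\omega\eta c(S)/G$. Fix this $j$.

For each $j$-marked cluster $J$ and each of its at most $\omega^2$ pairs, take the selection given by (P2) for budget $b_J$. It costs at most $4c_J$. Let $S'$ be the join of $S$ with all these selections. The additional cost is at most $28\omega^3\eta c(S)/G$.

Let $P$ be any simple $s$–$t$ path in $I$. We descend the hierarchy and maintain a cluster $J$ together with a subpath of $P$ in $J$. The subpath runs from a vertex $u\in\partial J$ of level below $j$ to a vertex $v\in\partial J$ of level above $j$. We start with $I$ and $P$.

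Suppose that $J$ has children and is not $j$-marked. Cut the subpath into maximal pieces that each lie in one child. The ends of a piece are boundary vertices of its child, so none of them has level $j$. Some piece therefore starts below level $j$ and ends above it. We continue with this piece and its child.

The descent stops at a single step or at a $j$-marked cluster. In both cases we find an anchor $\alpha\ge\phi(v)-\phi(u)$ such that the subpath has length at least $\alpha$ under $S'$.

- In a single step the subpath is one arc, and $\alpha$ is its length under $S$.
- In a $j$-marked cluster we take $\alpha=\Delta_J(u,v,b_J)$. The first inequality follows from (P1), and the second from the construction of $S'$.

The level of $v$ exceeds that of $u$ by at least two, so $(u,v)$ is not a hop. Thus $\alpha\ge\phi(v)-\phi(u)+\gamma/G$. Every other arc $(u',v')$ of $P$ has length at least $\phi(v')-\phi(u')$. Summing along $P$ shows that its length under $S'$ is at least $\phi(t)+\gamma/G$. □

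#### 3.3.3 The Dynamic Program

Let $\delta=\epsilon/(2\eta)$ and $G=\lceil28\omega^5\eta/\delta\rceil$. Note that $(1+\delta)^\eta\le1+\epsilon\le2$. We compute a list of feasible selections for each cluster, from the bottom of the hierarchy upward. The list of a single step contains all its feasible selections. For a cluster $I$ with children we proceed as follows.

Step 1) Form all unions of one listed selection per child. The feasible unions are the *candidates*.

Step 2) For each pair $(u,v)$ and budget $b$, let $\Delta_I(u,v,b)$ be the largest value of $\operatorname{dist}^I_S(u,v)$ over the candidates of cost at most $2b$, if there are any. Compute $W_I$.

Step 3) For each array $M$ indexed by the pairs of $I$ with entries in $W_I$, list a cheapest candidate $S$ with $\operatorname{dist}^I_S\ge M$, if there is one.

We say that a feasible selection $T$ on $I$ *dominates* $S$ if $\operatorname{dist}^I_T\ge\operatorname{dist}^I_S$ on all pairs.

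**Claim 3.** *If $I$ has height at most $i$, every feasible selection $S$ on $I$ is dominated by a listed selection of cost at most $(1+\delta)^ic(S)$. If $I$ has children, then* (P1) *and* (P2) *hold for $I$.*

*Proof.* The claim is clear for single steps. Otherwise, replace $S$ on each child by a dominating listed selection, which exists by induction. Denote the union by $T$.

Consider a simple path joining a pair of $I$, or a simple cycle that meets several children. It splits into pieces that join pairs of the children. Each piece can be replaced by a path whose length under $S$ is no larger than the length of the piece under $T$. Hence $T$ is feasible and dominates $S$. We conclude that

$$\text{every feasible }S\text{ is dominated by a candidate of cost at most }(1+\delta)^{i-1}c(S). \tag{2}$$

This gives (P1), and (P2) holds by definition.

Now apply Lemma 3 to $S$ once for each pair, and let $S'$ be the join of the results. Its cost is at most $(1+\delta)c(S)$. There is an array $M$ with entries in $W_I$ and

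$$\operatorname{dist}^I_S\le M\le\operatorname{dist}^I_{S'} .$$

By (2) applied to $S'$, some candidate of cost at most $(1+\delta)^ic(S)$ has distances at least $M$. The selection listed for $M$ costs no more, and it dominates $S$. □

*Proof of Theorem 3.* The whole tree has no pairs, so its list consists of a cheapest candidate. By Claim 3 and Section 3.3.1, this gives a solution of cost at most $(1+\epsilon)^2Z^*$. Replacing $\epsilon$ by $\epsilon/3$ yields the stated ratio.

There are $(\sigma/\epsilon)^{O(1)}$ anchors, so $|W_I|=(\sigma/\epsilon)^{O(G)}$. A cluster with children lists at most $|W_I|^{\omega^2}$ selections, and the work per cluster is polynomial in the list sizes. Since $G\omega^2=O((L+1)^7\log^2\sigma/\epsilon)$, the running time follows. □
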